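\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{assu}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\vt}{\hat{\vartheta}_N}
\newcommand{\dK}{\mathsf{d}_K}
\newcommand{\s}{\mathsf{s}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\w}{{\vec w}}
\newenvironment{pf}{\noindent\textbf{Proof.}}{\hfill$\blacksquare$\medskip}

\title{Statistical Robustness of Empirical Risks\\ without the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
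This paper concerns the law of the regularized empirical risk in a reproducing kernel Hilbert space when the distribution of the $N$ training data is perturbed. Guo, Xu and Zhang bounded the change of this law, in the Kantorovich metric, by the Fortet--Mourier distance between the data distributions. Estimating that distance takes a number of observations exponential in the dimension. First, we replace it by a smaller metric, under the same assumptions and with the same constant. Second, we show that the new metric is free of the curse of dimensionality for convex losses on a ball of the space. Under a moment condition, an empirical measure of $n$ points approaches its source at the rate $\sqrt{\log n/n}$, simultaneously for all $N$. The rate is $n^{-1/2}$ for bounded smooth losses, and $(\log n/n)^{(1-a)/2}$ when the regularization parameter is $\lambda_N=N^{-a}$, $a<1$. Third, we prove that no seminorm which bounds the change of the law has better worst-case rates, apart from logarithms. In particular, dimension-free convergence is possible exactly when $N\lambda_N\to\infty$.
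\end{abstract}

\section{Introduction}

A learning model is usually assessed through the optimal value of a regularized empirical risk minimization problem. This value is random, and its law depends on the distribution that generates the training data. If the data come from a distribution $Q$ instead of the true distribution $P$, one wants to know how far the law moves. This is the question of statistical robustness. It was posed by Hampel \cite{Ham71}, and has been studied for risk measures by Kr\"atschmer et al.\ \cite{KSZ14} and for support vector machines by Hable and Christmann \cite{HC}.

Building on \cite{GX21,WXM21}, Guo, Xu and Zhang \cite{GXZ} gave a quantitative answer for learning in a reproducing kernel Hilbert space (RKHS). Let $\Law_{N,\lambda}(P)$ be the law of the optimal value obtained from $N$ observations of $P$ with regularization parameter $\lambda$. Their main result, Theorem 4.2 of the arXiv version, is
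\begin{equation}\label{eq:GXZ}
\dK\big(\Law_{N,\lambda}(P),\Law_{N,\lambda}(Q)\big)\le \zeta_p(P,Q)\qquad\text{for all }N,\lambda,
\end{equation}
where $\dK$ is the Kantorovich metric and $\zeta_p$ the Fortet--Mourier metric. Bounds of this kind have since been derived for distributionally robust models \cite{XZ21} and for the kernel learning estimator itself \cite{ZXS24}. See also \cite{EIT} for Wasserstein stability of kernel regression. For the empirical risk, (\ref{eq:GXZ}) is the best bound of which we are aware.

One attraction of (\ref{eq:GXZ}) is that its right-hand side can be estimated from data. In high dimension this is very slow. For inputs in $\R^d$ with $d\ge2$ and a real output, the distance $\zeta_p(P_n,P)$ to an empirical measure of $n$ points is typically of order $n^{-1/(d+1)}$. Moreover, no estimator of $\zeta_1(P,Q)$ has worst-case error of smaller order than $(n\log n)^{-1/(d+1)}$ \cite{NWR}.

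Metrics adapted to the cost function can be much smaller. Examples are the minimal information metric \cite{RR02} and the targeted metrics of Fang et al.\ \cite{FCHW}. These control expected losses, which do not determine the law of the empirical risk. Max-sliced Wasserstein distances compare laws and have dimension-free rates \cite{Boe,WBX}, but they see only one projection of the data at a time. We shall find that comparing the laws of the losses one model at a time is not enough either.

In this paper we improve (\ref{eq:GXZ}) in three steps.

First, we introduce a metric $\s_{N,\lambda}$ generated by the sensitivity curves of the empirical risk. Under the hypotheses of (\ref{eq:GXZ}) it satisfies
\[
\dK\big(\Law_{N,\lambda}(P),\Law_{N,\lambda}(Q)\big)\le \s_{N,\lambda}(P,Q)\le\zeta_p(P,Q).
\]
This step is short. It uses the exchange of one observation at a time from \cite{GX21,GXZ,WXM21}.

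Second, we show that $\s_{N,\lambda}$ is far smaller than $\zeta_p$. This is the main part of the work. For any convex loss, smooth or not, any kernel, and models in the ball of radius $\beta$, we prove
\begin{equation}\label{eq:rate}
\E\,\s_{N,\lambda}(P_n,P)\le C\,M(P)\,r(n,N,\lambda),\qquad
r(n,N,\lambda):=\frac1{\sqrt n}+\frac1{\lambda\beta^2}\min\left\{\frac1N,\sqrt{\frac{\log(eN)}{n}}\right\}.
\end{equation}
Here $C$ is an absolute constant and $M(P)$ is a moment of $P$. A supremum over $N$ may be taken inside the expectation. The estimate rests on a cancellation. A sensitivity curve differs from a loss function by a term of size $1/(N\lambda)$, and the Gaussian complexity of these terms, relative to their size, is at most of order $N\sqrt{\log(eN)}$ in every dimension.

Third, we show that little more can be gained. For the hinge loss and $N\lambda\beta^2\ge1$, every seminorm that can stand on the right of (\ref{eq:GXZ}) has worst-case rate at least $r(n,N,\lambda)$, up to a factor of order $\log^{3/2}(eN)$. We also show that neither the convexity of the loss nor the shape of the feasible set can be dispensed with.

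Section 2 describes the model and the metric. Section 3 analyses the effect of a single observation on the empirical risk. Section 4 contains the main theorem and Section 5 the lower bounds. Section 6 lists what remains open.

\section{Problem statement}

\subsection{Regularized empirical risk}

Let $Z=X\times Y$ be a Borel subset of $\R^d\times\R$, with points $z=(x,y)$. Let $k$ be a positive semidefinite kernel on $X$ with RKHS $(\mathcal H_k,\|\cdot\|_k)$, and let $\F\subset\mathcal H_k$ be nonempty. The loss of $f$ at $z$ is $c_f(z):=c(z,f(x))\ge0$. For $\lambda\ge 0$ the regularized empirical risk and its law are
\[
\vt(z^1,\dots,z^N):=\inf_{f\in\F}\ \frac1N\sum_{j=1}^N c_f(z^j)+\lambda\|f\|_k^2,
\qquad \Law_{N,\lambda}(P):=P^{\otimes N}\circ\vt^{-1}.
\]
Two sample sizes occur in the paper. The training set has size $N$, while $P_n$ is the empirical measure of $n$ independent observations used to approximate $P$. We write $|\cdot|$ for the Euclidean norm and $C$ for absolute constants, which may change from line to line.

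\begin{assu}\label{A:basic}
There are $\beta>0$ and a measurable $\phi:Z\to[1,\infty)$ such that $\|f\|_k\le\beta$ and $c_f\le\phi$ for all $f\in\F$. The family $\{c_f:f\in\F\}$ is equicontinuous at each point of $Z$.
\end{assu}

\begin{assu}\label{A:lip}
For some $p\ge1$ and some norm $\|\cdot\|$, every $c_f$ with $f\in\F$ belongs to the class $\F_p(Z)$ of functions $g$ satisfying $|g(z)-g(z')|\le\max\{1,\|z\|,\|z'\|\}^{p-1}\|z-z'\|$ on $Z$.
\end{assu}

The hypotheses under which (\ref{eq:GXZ}) is proved in \cite{GXZ} imply these two assumptions, after $\phi$ is replaced by $\max\{1,\phi\}$. For the rates of convergence we use the next condition in place of Assumption \ref{A:lip}.

\begin{assu}\label{A:cvx}
\begin{itemize}
\item[(a)] $\F=\{f\in\mathcal H_k:\|f\|_k\le\beta\}$.
\item[(b)] On the interval $|t|\le\beta\sqrt{k(x,x)}$, the function $c(z,\cdot)$ is convex and Lipschitz with a constant $L(z)>0$ such that $\beta L(z)\sqrt{k(x,x)}\le\phi(z)$.
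\end{itemize}
\end{assu}

\begin{rem}\rm
Equicontinuity holds whenever $c$ and $k$ are continuous, and is needed only for measurability. Assumption \ref{A:cvx}(b) holds for the squared loss with $\phi(z)=\max\{1,(|y|+\beta\sqrt{k(x,x)})^2\}$. It holds for convex $1$-Lipschitz losses, such as the hinge, $\epsilon$-insensitive and logistic losses, with $\phi(z)=\max\{1,c(z,0)+\beta\sqrt{k(x,x)}\}$. Both $Z$ and $k$ may be unbounded.
\end{rem}

Let $\mathcal M^\phi$ be the set of probability measures on $Z$ under which $\phi$ is integrable, and put
\[
M(P):=\int_0^\infty\sqrt{P(\phi^2>t)}\,dt .
\]
Then $\int\phi^2dP\le M(P)$, and $M(P)$ is finite if $\int\phi^q dP<\infty$ for some $q>4$.

\subsection{The sensitivity metric}

A $\zeta$-metric is a pseudometric of the form $\sup_g|\int g\,d(P-Q)|$, where $g$ ranges over a fixed class. The class $\F_p(Z)$ gives $\zeta_p$. The class $\mathcal G$ of $1$-Lipschitz functions on $\R$ with $g(0)=0$ gives $\dK$.

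\begin{defi}[Sensitivity metric]
For $\w=(w^1,\dots,w^{N-1})\in Z^{N-1}$ let
\[
J_\w(f):=\sum_{j=1}^{N-1}c_f(w^j)+N\lambda\|f\|_k^2,\qquad
u_\w(z):=\inf_{f\in\F}\{c_f(z)+J_\w(f)\}-\inf_{f\in\F}J_\w(f).
\]
For $P,Q\in\mathcal M^\phi$ define
\[
\s_{N,\lambda}(P,Q):=\sup_{\w}\dK\big(P\circ u_\w^{-1},Q\circ u_\w^{-1}\big),\qquad
\s_\infty(P,Q):=\sup_{f\in\F}\dK\big(P\circ c_f^{-1},Q\circ c_f^{-1}\big).
\]
\end{defi}

Both are $\zeta$-metrics, with generating classes that depend only on the learning model. We have $0\le u_\w\le\phi$ and
\begin{equation}\label{eq:sc}
N\vt(z,\w)=u_\w(z)+\inf_\F J_\w .
\end{equation}
So $u_\w$ is, up to an additive constant, Tukey's sensitivity curve of $\vt$ \cite{HR09}. Under Assumption \ref{A:basic}, $u_\w(z)$ is continuous in $(\w,z)$. All suprema below can therefore be taken over countable sets and are measurable.

\section{Stability analysis}

In this section we describe the curves $u_\w$ by objects whose complexity does not involve $d$ or $k$. Assumptions \ref{A:basic} and \ref{A:cvx} are in force and $\lambda>0$. Put $\Lambda:=N\lambda\beta^2$.

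We begin with a normalization. Replacing $k$ by $\beta^2k$ and $\lambda$ by $\beta^2\lambda$, we may assume $\beta=1$. Let $\psi_z:=L(z)k(\cdot,x)$. Define $\ell_z(t):=c(z,t/L(z))$ for $|t|\le\|\psi_z\|_k$, and extend $\ell_z$ affinely to $\R$ with its slopes at the two endpoints (as a constant if $\psi_z=0$). Then $\ell_z$ is convex and $1$-Lipschitz, and
\begin{equation}\label{eq:norm}
c_f(z)=\ell_z(\langle f,\psi_z\rangle),\qquad \|\psi_z\|_k\le\phi(z).
\end{equation}
Using (\ref{eq:norm}), we let $f$ range over the unit ball of $H:=\mathcal H_k\oplus\ell^2$, whose norm we denote by $\|\cdot\|$. No infimum changes, since projection onto $\mathcal H_k$ preserves the losses and does not increase the norm.

\begin{lema}\label{L:local}
Let $f_\w$ be the minimizer of $J_\w$ on the unit ball. Then $0\le c_{f_\w}-u_\w\le\phi^2/(4\Lambda)$.
\end{lema}

\begin{pf}
This is the usual stability argument \cite{BE02}. We write it in a form that is needed again below. Abbreviate $\ell_j=\ell_{w^j}$, $\psi_j=\psi_{w^j}$ and $t_j=\langle f_\w,\psi_j\rangle$. By optimality there are subgradients $\alpha_j\in\partial\ell_j(t_j)$ such that $\nu:=\sum_j\alpha_j\psi_j+2\Lambda f_\w$ satisfies $\langle\nu,f-f_\w\rangle\ge0$ on the unit ball. In particular, $\nu$ is a multiple of $f_\w$. For $f=f_\w+\Delta$ in the unit ball,
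\begin{equation}\label{eq:expand}
J_\w(f)-J_\w(f_\w)=\Lambda\|\Delta\|^2+\langle\nu,\Delta\rangle_+
+\sum_{j=1}^{N-1}\big[\ell_j(t_j+\langle\Delta,\psi_j\rangle)-\ell_j(t_j)-\alpha_j\langle\Delta,\psi_j\rangle\big].
\end{equation}
Every term on the right is nonnegative. Hence
\[
c_{f_\w}(z)\ge u_\w(z)\ge c_{f_\w}(z)+\min_{t\ge0}\{\Lambda t^2-\phi(z)t\},
\]
which is the claim.
\end{pf}

The lemma suffices when $N$ is large compared with $\sqrt n$. For smaller $N$ we need the structure of the remainder. Let $\K_D$ be the class of functions on $\R^D$ of the form
\[
h(\xi)=|\xi|^2+\sum_{j=1}^D l_j(\theta_j\cdot\xi)\quad\text{for }\xi\in O,\qquad h(\xi)=+\infty\quad\text{for }\xi\notin O.
\]
Here $\theta_j\in\R^D$, each $l_j:\R\to\R_+$ is convex with $l_j(0)=0$, and $O$ is a closed Euclidean ball of positive radius containing $0$. With $h^*$ denoting the convex conjugate, we equip $\K_D$ with the pseudometric
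\[
\rho(h,\tilde h):=\sup_{|\eta|\le1}|h^*(\eta)-\tilde h^*(\eta)|.
\]

\begin{lema}\label{L:form}
Let $B\ge1$ and $b:=B^2/\Lambda$. There are a set $\K\subset\K_{N+1}$ and, for each $z$ with $\phi(z)\le B$, a function $F_z$ on $\K\times\R\times\{v\in\R^N:|v|\le\|\psi_z\|/B\}$ with the following properties.
\begin{itemize}
\item[(a)] For each $\w\in Z^{N-1}$ there are $h\in\K$ and a linear contraction $W:H\to\R^N$ such that
\[
u_\w(z)=F_z\big(h,\langle f_\w,\psi_z\rangle,W\psi_z/B\big)\qquad\text{whenever }\phi(z)\le B.
\]
\item[(b)] $|F_z(h,a,v)-F_z(\tilde h,\tilde a,\tilde v)|\le b\,\rho(h,\tilde h)+|a-\tilde a|+3b\,|v-\tilde v|$.
\end{itemize}
\end{lema}

\begin{pf}
Given $\w$, choose an $N$-dimensional subspace $E\subset H$ containing $f_\w,\psi_1,\dots,\psi_{N-1}$. Let $W$ vanish on $E^\perp$ and map $E$ isometrically onto $\R^N$, with $Wf_\w$ on the first coordinate axis. For a unit vector $e\perp E$ and $\xi=(\xi',s)\in\R^N\times\R$ put
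\[
f_\xi:=f_\w+\frac B\Lambda(W^*\xi'+se),\qquad h(\xi):=\frac{J_\w(f_\xi)-J_\w(f_\w)}{b},
\]
with $h(\xi):=+\infty$ if $\|f_\xi\|>1$. By (\ref{eq:expand}), $h$ belongs to $\K_{N+1}$, does not depend on $e$, and satisfies
\begin{equation}\label{eq:last}
h(\xi',s)\ge h(\xi',0)+s^2 .
\end{equation}
Let $\K$ be the set of functions obtained in this way. Define
\[
F_z(h,a,v):=\min_\xi\{\ell_z(a+b\,\xi\cdot\eta)+b\,h(\xi)\},\qquad
\eta:=(v,q),\quad q:=\big(\|\psi_z\|^2/B^2-|v|^2\big)^{1/2}.
\]
Note that $|\eta|\le1$.

To prove (a), let $v=W\psi_z/B$ and choose $e$ so that $\psi_z/B=W^*v+qe$. By projection, the minimum of $c_f(z)+J_\w(f)$ may be taken over $f\in E\oplus\R e$, that is, over the points $f_\xi$. Since $\langle f_\xi,\psi_z\rangle=\langle f_\w,\psi_z\rangle+b\,\xi\cdot\eta$, (a) follows.

To prove (b), we use Fenchel duality. As $\ell_z$ is finite and $1$-Lipschitz,
\[
F_z(h,a,v)=\sup_{|\alpha|\le1}\{\alpha a-\ell_z^*(\alpha)-b\,h^*(-\alpha\eta)\}.
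\]
This gives the dependence on $h$ and $a$. Now let $\xi=(\xi',s)$ attain the minimum defining $F_z(h,a,v)$. Comparison with the point $0$ gives $|\xi|^2\le h(\xi)\le|\xi|$, so $|\xi|\le1$. Comparison with $(\xi',0)$ and (\ref{eq:last}) give $s^2\le|s|q$, so $|s|\le q$. Using the same $\xi$ for $\tilde v$, we get
\[
F_z(h,a,\tilde v)-F_z(h,a,v)\le b\big(|v-\tilde v|+q|q-\tilde q|\big)\le b\big(|v-\tilde v|+|q^2-\tilde q^2|\big)\le3b|v-\tilde v|.
\]
Exchanging $v$ and $\tilde v$ completes the proof.
\end{pf}

For a pseudometric space $S$ with covering numbers $\mathcal N(S,\epsilon)$, let $\mathcal I(S):=\int_0^\infty\sqrt{\log\mathcal N(S,\epsilon)}\,d\epsilon$. The points $w^j$ range over a set that may be unbounded, so the parameters of $h\in\K_D$ obey no a priori bound and cannot be rounded directly. We change coordinates first. Rescaling before rounding is an idea from the counting of extended formulations, due to Rothvo\ss\ \cite{Rot13} and Bri\"et et al.\ \cite{BDP15}.

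\begin{lema}\label{L:entropy}
Every nonempty $\K\subset\K_D$ satisfies $\mathcal I(\K)\le CD\sqrt{\log(eD)}$.
\end{lema}

\begin{pf}
Let $\mathbb B$ be the unit ball of $\R^D$. Since $0\le h^*\le1/4$ on $\mathbb B$, it suffices to partition $\K_D$, for $0<\epsilon\le1$, into at most $\exp\big(CD^2\epsilon^{-1}\log(eD/\epsilon)\big)$ classes of diameter at most $\epsilon$.

For $h\in\K_D$, the set
\[
K:=\{\xi\in O\cap\mathbb B:\ l_j(\theta_j\cdot\xi)\le1\text{ for all }j\}
\]
is compact and convex, contains $0$, and has nonempty interior. By John's theorem there is an invertible affine map $\pi(v)=\xi_0+Av$ with $\pi(\mathbb B)\subset K\subset\pi(D\mathbb B)$. This has three consequences.
\begin{itemize}
\item Since $K\subset\mathbb B$, we have $|\xi_0|\le1$ and $\|A\|_{\rm op}\le1$.
\item We can write $l_j(\theta_j\cdot\pi(v))=\mu_j(\omega_j\cdot v)$ with $|\omega_j|=1$. The function $\mu_j\ge0$ is convex, is at most $1$ on $[-1,1]$, and vanishes somewhere in $[-D,D]$.
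\item We can write $\pi^{-1}(O)=\{v:\chi(v)\le1\}$, where $\chi(v)=v\cdot\Sigma v+\omega_0\cdot v$ and $\Sigma$ is positive semidefinite. Since $\chi(\pm v)\le1$ on $\mathbb B$, we have $\|\Sigma\|_{\rm op}\le1$ and $|\omega_0|\le1$.
\end{itemize}
Put $\sigma:=1/\lceil10D/\epsilon\rceil$ and $\delta:=\sigma/(2D^2)$, and consider the nonempty intervals
\[
I_{ji}:=\{t\in[-D,D]:\mu_j(t)\le i\sigma\},\qquad 1\le j\le D,\quad 0\le i\le1/\sigma .
\]
List their endpoints together with the entries of $\xi_0,A,\Sigma,\omega_0,\dots,\omega_D$. The list has at most $CD^2/\epsilon$ numbers, all in $[-D,D]$. Divide $[-D,D]$ into cells of length $\delta/D$. Put two functions in the same class if corresponding numbers in their lists lie in the same cell. The number of classes is as required.

Let $h,\tilde h$ be in one class. Corresponding endpoints, vectors and matrices then differ by at most $\delta$ in norm. Fix $|\eta|\le1$ and let $\xi$ maximize $\eta\cdot\xi-h(\xi)$. Then $|\xi|^2\le h(\xi)\le|\xi|$, so $\xi\in K$. Thus $\xi=\pi(v)$ with $|v|\le D$. Set $\tilde\xi:=\tilde\pi((1-\sigma)v)$. We have
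\[
|\tilde\xi-\xi|\le\delta(1+D)+\sigma D\le2\sigma D\le 1,\qquad\text{and hence}\qquad |\tilde\xi|^2\le|\xi|^2+6\sigma D.
\]
Also $\tilde\chi(v)\le1+\delta(D^2+D)\le1+\sigma$. By convexity $\tilde\chi((1-\sigma)v)\le1$, so $\tilde\xi\in\tilde O$.

For each $j$ let $i:=\lceil\mu_j(\omega_j\cdot v)/\sigma\rceil$. There is $t\in\tilde I_{ji}$ within $\delta$ of $\omega_j\cdot v$, and therefore within $\delta(1+D)\le\sigma$ of $\tilde\omega_j\cdot v$. So $(1-\sigma)\tilde\omega_j\cdot v=(1-\sigma)t+\sigma t'$ for some $t'\in[-1,1]$. By convexity,
\[
\tilde l_j(\tilde\theta_j\cdot\tilde\xi)\le(1-\sigma)\tilde\mu_j(t)+\sigma\tilde\mu_j(t')\le i\sigma+\sigma\le l_j(\theta_j\cdot\xi)+2\sigma .
\]
Adding these estimates gives
\[
\tilde h^*(\eta)\ge\eta\cdot\tilde\xi-\tilde h(\tilde\xi)\ge h^*(\eta)-10\sigma D\ge h^*(\eta)-\epsilon .
\]
By symmetry $\rho(h,\tilde h)\le\epsilon$.
\end{pf}

\section{Statistical robustness}

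One more tool is needed to combine the lemmas of Section 3. For a bounded subset $T$ of a Euclidean space, let $G(T):=\E\sup_{t\in T}\gamma\cdot t$, where $\gamma$ is a standard Gaussian vector. The next lemma is the device used by Boedihardjo \cite{Boe} for max-sliced distances; see also Maurer's chain rule \cite{Mau}.

\begin{lema}\label{L:chain}
Let $(S,\rho)$ be a pseudometric space. Suppose that $F:S\times T\to\R^m$ satisfies $|F(s,t)-F(s',t')|\le \kappa\rho(s,s')+2|t-t'|$. Then $G(F(S\times T))\le C\big(\kappa\,\mathcal I(S)+G(T)\big)$.
\end{lema}

\begin{pf}
By generic chaining \cite{Tal05}, the left side is at most $C$ times Talagrand's functional $\gamma_2$ of $S\times T$ with the distance $\kappa\rho(s,s')+2|t-t'|$. This functional is at most $3\kappa\gamma_2(S)+6\gamma_2(T)$ by \cite[Lemma 2.1]{Boe}. Finally $\gamma_2(S)\le C\mathcal I(S)$ by Dudley's bound, and $\gamma_2(T)\le CG(T)$ by the majorizing measure theorem \cite{Tal05}.
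\end{pf}

We can now prove the main theorem. Recall that $r(n,N,\lambda)$ is defined in (\ref{eq:rate}).

\begin{thm}[Dimension-free statistical robustness]\label{T:main}
Let Assumption \ref{A:basic} hold.
\begin{itemize}
\item[(i)] For all $N\ge1$, $\lambda\ge0$ and $P,Q\in\mathcal M^\phi$,
\begin{equation}\label{eq:main}
\dK\big(\Law_{N,\lambda}(P),\Law_{N,\lambda}(Q)\big)\le\s_{N,\lambda}(P,Q).
\end{equation}
Under Assumption \ref{A:lip}, $\s_{N,\lambda}(P,Q)\le\zeta_p(P,Q)$.
\item[(ii)] Under Assumption \ref{A:cvx}, for every nonempty $I\subset\mathbb N$, all $\lambda_N>0$, all $P\in\mathcal M^\phi$ and all $n\ge1$,
\begin{equation}\label{eq:unif}
\E\sup_{N\in I}\s_{N,\lambda_N}(P_n,P)\le C\,M(P)\sup_{N\in I}r(n,N,\lambda_N).
\end{equation}
In particular, if $\lambda_N\ge\lambda N^{-a}$ with $\lambda>0$ and $0\le a<1$, then
\begin{equation}\label{eq:power}
\E\sup_{N\ge1}\s_{N,\lambda_N}(P_n,P)\le C\,M(P)\Big(1+\frac1{\lambda\beta^2}\Big)\Big(\frac{\log(en)}n\Big)^{(1-a)/2}.
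\end{equation}
\item[(iii)] Suppose, in addition to Assumption \ref{A:cvx}, that $\phi\le B$ on $Z$ and that $c(z,\cdot)$ has an $L'(z)$-Lipschitz derivative, with $L'(z)k(x,x)\le B'$ on $Z$. Then for every $\lambda>0$,
\[
\E\sup_{N\ge1}\s_{N,\lambda}(P_n,P)\le C'/\sqrt n,
\]
where $C'$ depends only on $B,B',\beta$ and $\lambda$.
\end{itemize}
\end{thm}

\begin{pf}
\emph{Part (i).} Let $g\in\mathcal G$. For fixed $\w$, the function $t\mapsto Ng\big((t+\inf J_\w)/N\big)$ is $1$-Lipschitz. By (\ref{eq:sc}),
\[
\Big|\int g(\vt(z,\w))\,(P-Q)(dz)\Big|\le\frac1N\,\s_{N,\lambda}(P,Q).
\]
Integrate over $\w$ with respect to $P^{\otimes j}\otimes Q^{\otimes(N-1-j)}$ and sum over $j=0,\dots,N-1$. All integrals are finite since $\phi$ is integrable. As $\vt$ is symmetric, the sum of the integrals telescopes to $\int g(\vt)\,d(P^{\otimes N}-Q^{\otimes N})$. This proves (\ref{eq:main}). Furthermore $|u_\w(z)-u_\w(z')|\le\sup_f|c_f(z)-c_f(z')|$, so $g\circ u_\w\in\F_p(Z)$ under Assumption \ref{A:lip}.

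\emph{Part (ii).} We use the normalization of Section 3 and write $\Lambda_N=N\lambda_N\beta^2$. Let
\[
I_0:=\{N\in I:N^2\log(eN)\le n\},\qquad A:=\max_{N\in I_0}\frac{N\sqrt{\log(eN)}}{\Lambda_N},
\]
with $A:=0$ if $I_0$ is empty. In Steps 1 and 2 we fix $B\ge1$ and points $z^1,\dots,z^m$ with $\phi(z^i)\le B$. Define the subsets of $[0,B]^m$
\[
U_N:=\{(u_\w(z^i))_{i\le m}:\w\in Z^{N-1}\},\qquad U_\infty:=\{(c_f(z^i))_{i\le m}:\|f\|\le1\}.
\]

\emph{Step 1: one value of $N$.} We have $\E\|\sum_i\gamma_i\psi_{z^i}\|\le B\sqrt m$. By (\ref{eq:norm}) and the Sudakov--Fernique inequality, $G(U_\infty)\le B\sqrt m$. Let $b=B^2/\Lambda_N$ and
\[
T:=\big\{\big(\langle f,\psi_{z^i}\rangle,\ 3b\,W\psi_{z^i}/B\big)_{i\le m}:\ \|f\|\le1,\ W:H\to\R^N\text{ a linear contraction}\big\}.
\]
Each of the $N$ rows of $W$ has norm at most $1$, so $G(T)\le(B+3bN)\sqrt m$. By Lemma \ref{L:form}, $U_N$ lies in the image of $\K\times T$ under a map to which Lemma \ref{L:chain} applies with $\kappa=b\sqrt m$. With Lemma \ref{L:entropy}, this gives for $N\in I_0$
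\begin{equation}\label{eq:GU}
G(U_N)\le C\sqrt m\,\big(B+bN+b\,\mathcal I(\K)\big)\le CB^2(1+A)\sqrt m .
\end{equation}

\emph{Step 2: all $N\in I_0$ together.} Let
\[
X_N:=\sup_{\w\in Z^{N-1}}\sum_{i=1}^m\gamma_i\big(u_\w(z^i)-c_{f_\w}(z^i)\big).
\]
Then $0\le\E X_N\le G(U_N)+G(U_\infty)$. By Lemma \ref{L:local}, $X_N$ is Lipschitz in $\gamma$ with constant $\sqrt mB^2/\Lambda_N\le\sqrt mB^2A/N$. The Gaussian Poincar\'e inequality gives ${\rm Var}\,X_N\le mB^4A^2/N^2$. For $U:=U_\infty\cup\bigcup_{N\in I_0}U_N$ we conclude that
\[
G(U)\le G(U_\infty)+\max_{N\in I_0}\E X_N+\Big(\sum_{N\in I_0}{\rm Var}\,X_N\Big)^{1/2}\le CB^2(1+A)\sqrt m .
\]
In the supremum norm on $[0,B]$, the class $\mathcal G$ has radius $B$ and $\log\mathcal N(\mathcal G,\epsilon)\le CB/\epsilon$. So $\mathcal I(\mathcal G)\le CB$. A second application of Lemma \ref{L:chain} yields
\begin{equation}\label{eq:GgU}
G\big(\{(g(t_i))_{i\le m}:g\in\mathcal G,\ t\in U\}\big)\le CB^2(1+A)\sqrt m .
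\end{equation}

\emph{Step 3: symmetrization.} Let $\Xi$ be the maximum of $\s_\infty(P_n,P)$ and of $\s_{N,\lambda_N}(P_n,P)$ over $N\in I_0$. Let $z^1,\dots,z^n$ be the sample defining $P_n$. Since $\mathcal G=-\mathcal G$, Gaussian symmetrization gives
\[
\E\,\Xi\le\frac Cn\,\E\sup_{g,u}\sum_{i=1}^n\gamma_i\,g(u(z^i)).
\]
Here $g\in\mathcal G$, and $u$ runs over the losses $c_f$ and the curves $u_\w$ with $N\in I_0$. Split the sum according to the sets $Z_j:=\{2^{j-1}\le\phi<2^j\}$, $j\ge1$. Conditionally on the sample, apply (\ref{eq:GgU}) with $B=2^j$ to the $m_j$ points in $Z_j$. As $\E\sqrt{m_j}\le\sqrt{nP(Z_j)}$, we obtain
\begin{equation}\label{eq:Xi}
\E\,\Xi\le\frac{C(1+A)}{\sqrt n}\sum_{j\ge1}4^j\sqrt{P(\phi^2\ge4^{j-1})}\le C\,M(P)\,\frac{1+A}{\sqrt n}.
\end{equation}
By the definition of $I_0$, $(1+A)/\sqrt n\le\sup_{N\in I}r(n,N,\lambda_N)$.

\emph{Step 4: large $N$.} For $N\in I\setminus I_0$ we have $1/\Lambda_N\le r(n,N,\lambda_N)$. Lemma \ref{L:local} gives
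\[
\s_{N,\lambda_N}(P_n,P)\le\s_\infty(P_n,P)+\frac1{4\Lambda_N}\int\phi^2\,d(P_n+P).
\]
The last integral has expectation at most $2M(P)$. Together with (\ref{eq:Xi}), this proves (\ref{eq:unif}).

For (\ref{eq:power}), we check that $N^a\min\{1/N,\sqrt{\log(eN)/n}\}\le(\log(en)/n)^{(1-a)/2}$. For $N\le n$ this follows from $\min\{s,t\}\le s^at^{1-a}$, and for $N>n$ from $N^{a-1}\le n^{a-1}$.

\emph{Part (iii).} The logarithm enters the proof of (ii) only through $\mathcal I(\K)$ in (\ref{eq:GU}). We show that now $\mathcal I(\K)\le C'N$. Steps 1--4 then apply with $\log(eN)$ replaced by $1$, and with no need to split the sample.

Write $h\in\K$ as $h_1+h_2$, where $h_1$ comes from the sum over $j$ in (\ref{eq:expand}). Then $h_1(\xi)=N^{-1}\sum_{j<N}l_j(\theta_j\cdot\xi)$, where $|\theta_j|=1$, $l_j(0)=l_j'(0)=0$, and $l_j'$ is $(B'/\lambda)$-Lipschitz. So each $l_j$ is $(B'/\lambda)$-Lipschitz on $[-1,1]$, and so is $h_1$ on the unit ball. Cover each $\theta_j$ and each $l_j$ separately. For $\epsilon\le1$, this gives an $\epsilon$-net for the functions $h_1$, in the supremum norm on the unit ball, of logarithmic size at most $C'N^2/\epsilon$.

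Let $\Gamma:=\{(\xi,t):h_2(\xi)\le t\le1\}$. As in the proof of Lemma \ref{L:entropy}, maximizers in $h^*(\eta)$ satisfy $h(\xi)\le 1$ when $|\eta|\le1$. Hence
\[
h^*(\eta)=\max_{(\xi,t)\in\Gamma}\{\eta\cdot\xi-t-h_1(\xi)\}.
\]
This is $1$-Lipschitz in $h_1$, and $(2+B'/\lambda)$-Lipschitz in $\Gamma$ for the Hausdorff distance. Both $Wf_\w$ and $W\nu$ lie on the first axis, so $\Gamma$ is invariant under orthogonal maps of $\xi$ that fix this axis. The distance between two sets $\Gamma$ is therefore at most the distance between their sections in the coordinates $(\xi_1,\xi_2,t)$. These sections are compact convex subsets of $[-1,1]^3$. By Bronshtein's theorem \cite{Bro76}, such sets have an $\epsilon$-net of logarithmic size $C/\epsilon$. Thus $\log\mathcal N(\K,\epsilon)\le C'N^2/\epsilon$, and $\mathcal I(\K)\le C'N$.
\end{pf}

Three comments on the theorem are in order.

First, both sides of (\ref{eq:main}) can be estimated from data at the rates in (ii) and (iii). Indeed, by the triangle inequality and (\ref{eq:main}), replacing $(P,Q)$ by $(P_n,Q_n)$ changes either side by at most $\s_{N,\lambda}(P_n,P)+\s_{N,\lambda}(Q_n,Q)$. The law $\Law_{N,\lambda}(P_n)$ can be simulated by resampling. So one sample approximates the law of the empirical risk for all training sizes at once, including sizes larger than $n$.

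Second, the proof of (i) also covers independent data with different marginals $P^1,\dots,P^N$ and $Q^1,\dots,Q^N$, and gives the bound $N^{-1}\sum_j\s_{N,\lambda}(P^j,Q^j)$. In this form $\s_{N,\lambda}$ is the smallest possible pseudometric. To see this, let $P^j=Q^j$ be Dirac measures for $j\ge2$ and use (\ref{eq:sc}).

Third, the right side of (\ref{eq:unif}) with $I=\mathbb N$ tends to zero as $n\to\infty$ whenever $M(P)<\infty$ and $N\lambda_N\to\infty$.

\begin{ex}\rm
Take a Gaussian kernel, the hinge loss, a fixed ball $\F$ and a fixed $\lambda>0$. Let $P$ be uniform on $[0,1]^{d+1}$. For any $Q$ supported on $n$ points, testing with the distance to the support gives $\zeta_p(P,Q)\ge\zeta_1(P,Q)\ge C_d^{-1}n^{-1/(d+1)}$. By (\ref{eq:power}), some such $Q$ has $\sup_N\s_{N,\lambda}(P,Q)=O(\sqrt{\log n/n})$. Up to a logarithm, the new bound is then at most of the order of the old one raised to the power $(d+1)/2$.
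\end{ex}

\section{Limits of uniform consistency}

We now ask whether some other metric could do better than $\s_{N,\lambda}$.

\begin{defi}[Admissible metric]
Let $\DD(P,Q)=\|P-Q\|$ for a seminorm on the finitely supported signed measures of total mass zero. We call $\DD$ admissible for $(N,\lambda)$ if $\dK(\Law_{N,\lambda}(P),\Law_{N,\lambda}(Q))\le\DD(P,Q)$ for all finitely supported $P$ and $Q$.
\end{defi}

This covers every bound of the form (\ref{eq:GXZ}) whose right side is a multiple of a $\zeta$-metric. Maximum mean discrepancies and sliced Kantorovich distances are of that type.

\begin{lema}\label{L:adm}
Let $\DD$ be admissible for $(N,\lambda)$, and let $P,Q,R$ be finitely supported. Put $\bar u(z):=\int u_\w(z)\,R^{\otimes(N-1)}(d\w)$. Then $\DD(P,Q)\ge|\int\bar u\,d(P-Q)|$.
\end{lema}

\begin{pf}
The means of $\vt$ under $(1-\epsilon)R+\epsilon P$ and under $(1-\epsilon)R+\epsilon Q$ differ by at most $\epsilon\DD(P,Q)$. By symmetry and (\ref{eq:sc}), their difference is $\epsilon\int\bar u\,d(P-Q)+O(\epsilon^2)$. Divide by $\epsilon$ and let $\epsilon\to0$.
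\end{pf}

Consider $Z=\R^d\times\R$, the linear kernel, the unit ball $\F$ and the hinge loss $c(z,t)=(t-y)_+$. This model satisfies Assumptions \ref{A:basic}--\ref{A:cvx} with $p=1$, $\|z\|=|x|+|y|$ and $\phi(z)=\max\{1,\|z\|\}$.

\begin{thm}[Lower bound]\label{T:lower}
In this model let $n,N\ge1$, $d\ge N$ and $\lambda\ge0$. There is a finitely supported $P$ with $M(P)\le16$ such that every $\DD$ admissible for $(N,\lambda)$ satisfies
\[
\E\,\DD(P_n,P)\ge\frac1C\left[\frac1{\sqrt n}+\frac1{\max\{1,N\lambda\}}\min\Big\{1,\frac N{\sqrt n\,\log(eN)}\Big\}\right].
\]
\end{thm}

\begin{pf}
It suffices to find one $P$ for each of the two terms. We use that a centred binomial variable $Y$ with variance $\sigma^2$ satisfies $\E|Y|\ge\frac12\min\{\sigma,\sigma^2\}$. This follows from H\"older's inequality and $\E Y^4\le\sigma^2+3\sigma^4$.

For the first term, let $P$ be uniform on the points $(0,0)$ and $(0,-1)$. Every $u_\w$ takes the values $0$ and $1$ there. Lemma \ref{L:adm} gives $\E\,\DD(P_n,P)\ge1/(C\sqrt n)$.

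For the second term, put $\bar\Lambda:=\max\{1,N\lambda\}$ and $m:=\lfloor N/(20\log(eN))\rfloor$. If $m\le1$, this term is at most $40/\sqrt n$ and we are done. So let $m\ge2$. Then $N\ge40$ and $2m+1\le d$. We encode an arbitrary matrix $A\in\{0,1\}^{m\times m}$ in $2m+1$ observations, by adapting the separating polytopes of Hrube\v s and Talebanfard \cite{HT}.

Take orthonormal vectors $e_0,e_1,\dots,e_m,e_1',\dots,e_m'$, and denote the corresponding coordinates of $f$ by $f_0,f_i,f_j'$. Let $P$ be uniform on the $m^2$ points
\[
z_{ij}:=(e_0-e_i-e_j',\,-2),\qquad 1\le i,j\le m .
\]
Then $\phi(z_{ij})\le4$, and $c_f(z_{ij})=2-(f_i+f_j'-f_0)$ for $|f|\le1$. Let $R$ be uniform on the $2m+1$ points with output $0$ and inputs
\[
-e_i\quad(1\le i\le m),\qquad e_j'-\sum_{i=1}^mA_{ij}e_i\quad(1\le j\le m),\qquad\sum_{i=1}^me_i-e_0 .
\]
For $\w$ drawn from $R^{\otimes(N-1)}$ we have $\min J_\w=J_\w(0)=0$. Therefore
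\[
\Delta_{ij}:=2-u_\w(z_{ij})=\max_{|f|\le1}\{f_i+f_j'-f_0-J_\w(f)\},\qquad
0\le\Delta_{ij}\le\max_{0\le t\le1}\{\sqrt3\,t-N\lambda t^2\}\le\frac2{\bar\Lambda}.
\]

Suppose $A_{ij}=1$. At $f=\tau(e_0+e_i+e_j')$ with $\tau=1/(6\bar\Lambda)$, every atom of $R$ has zero loss. So $\Delta_{ij}\ge\tau-3N\lambda\tau^2\ge1/(12\bar\Lambda)$ for every $\w$.

Suppose $A_{ij}=0$. Then
\[
f_i+f_j'-f_0=\Big(f_j'-\sum_{l=1}^mA_{lj}f_l\Big)+\Big(\sum_{l=1}^mf_l-f_0\Big)+\sum_{l\ne i:\,A_{lj}=0}(-f_l).
\]
If $\w$ contains every atom of $R$, the right side is at most $J_\w(f)$, and so $\Delta_{ij}=0$. The probability that some atom is missing is at most $Ne^{-(N-1)/(3m)}\le N(eN)^{-3}\le1/50$. So the mean of $\Delta_{ij}$ is at most $1/(25\bar\Lambda)$.

Given $P_n$, let $\mu_{ij}:=(P_n-P)(\{z_{ij}\})$, and choose $A_{ij}=1$ exactly when $\mu_{ij}>0$. The $\mu_{ij}$ sum to zero and $\frac1{12}-\frac1{25}>\frac1{24}$. Lemma \ref{L:adm} therefore gives
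\[
\DD(P_n,P)\ge\frac1{48\bar\Lambda}\sum_{i,j}|\mu_{ij}| .
\]
Each $n\mu_{ij}$ is a centred binomial variable with variance at least $3n/(4m^2)$. Hence $\E\sum_{i,j}|\mu_{ij}|\ge C^{-1}\min\{1,m/\sqrt n\}$, which completes the proof.
\end{pf}

For $N\lambda\ge1$, Theorems \ref{T:main} and \ref{T:lower} agree up to a factor $C\log^{3/2}(eN)$. They agree up to a constant when $n\le N^2/\log^2(eN)$. For $\lambda_N=N^{-a}$, the choice $N=\lceil\sqrt n\log(en)\rceil$ shows that the exponent $(1-a)/2$ in (\ref{eq:power}) cannot be increased.

If $\liminf_N N\lambda_N<\infty$, the supremum over $N$ of the lower bound does not tend to zero with $n$. So for positive $\lambda_N$, admissible metrics that converge uniformly in $N$, in $d$ and over $\{P:M(P)\le16\}$ exist in this model if and only if $N\lambda_N\to\infty$.

The lower bound also explains why sensitivity curves are needed. By (\ref{eq:Xi}) with $I_0$ empty, $\E\,\s_\infty(P_n,P)\le CM(P)/\sqrt n$. Hence no fixed multiple of $\s_\infty$ is admissible for all $N$, $\lambda$ and $d$.

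The next two examples show that neither part of Assumption \ref{A:cvx} can be dropped. Both use the linear kernel.

\begin{ex}[A convex feasible set that is not a ball]\rm
We index directions by subsets of the sample space, as in the lower bounds for stochastic convex optimization in \cite{Fel16,SSS10}. Keep the hinge loss and fix $N\ge2$ and $\lambda$. Take orthonormal vectors $e_i$, $1\le i\le2n$, and $e_S$, $S\subset\{1,\dots,2n\}$. Let $\F$ be the convex hull of $0$ and of all $e_i+e_S$ with $i\in S$. Let $P$ be uniform on the points $z_i=(-e_i,-1)$, so that $c_f(z_i)=1-f_i$.

Given $P_n$, let $S$ be the set of unobserved indices, and let $R$ be the Dirac measure at $(\sum_{S'\ne S}e_{S'},0)$. For $i\notin S$ we have $f_i\le\sum_{S'\ne S}f_{S'}$ on $\F$, so $\bar u(z_i)=1$. For $i\in S$, the choice $f=(e_i+e_S)/(4\bar\Lambda)$ gives $\bar u(z_i)\le1-1/(8\bar\Lambda)$, where $\bar\Lambda=\max\{1,N\lambda\}$. Since $|S|\ge n$, every admissible $\DD$ has $\DD(P_n,P)\ge1/(16\bar\Lambda)$. This does not tend to zero with $n$.
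\end{ex}

\begin{ex}[A nonconvex loss]\rm
Let $\F$ be the unit ball and $c(z,t)=(y-|t|)_+$. Let $\DD$ be admissible for every pair $(N,\lambda_N)$ in a given sequence. For $d\ge C\log(2n)$, a random choice yields $v^1,\dots,v^{2n}$ in $V:=\{\pm d^{-1/2}\}^d$ with $|v^i\cdot v^j|\le1/2$ for $i\ne j$. Let $P$ be uniform on the points $(v^i,1)$. Given $P_n$, let $S$ consist of the observed $v^i$ and their negatives.

For $v\in V\setminus S$ choose $x_v\perp v$ with $y_v:=\min_{s\in S}|x_v\cdot s|>0$. Consider the points $(x_v,y_v)$ and the points $(e_j,d^{-1/2})$, $j\le d$. Their losses vanish simultaneously at $f\in\F$ exactly when $f\in S$. Let $R$ be uniform on these points multiplied by $\tau>0$. Fix $N$ so large that $\w$ contains every atom with probability at least $0.95$.

The regularizer is constant on $S$. On the above event, therefore, $u_\w(z)\to\min_{f\in S}c_f(z)$ as $\tau\to\infty$. The limit is $0$ at the observed points and at least $1/2$ at the unobserved ones. In all cases $0\le u_\w\le1$ on the support of $P$. Lemma \ref{L:adm} gives $\DD(P_n,P)\ge0.95/4-0.05>1/6$, already in dimension of order $\log n$.
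\end{ex}

\section{Concluding remarks}

The Fortet--Mourier metric in the robustness bound of \cite{GXZ} can be replaced by a smaller one. For convex kernel methods the new metric has dimension-free rates of convergence, and these are optimal among seminorms up to logarithms.

Some questions remain. We do not know whether the factor $\sqrt{\log n}$ is needed for nonsmooth losses. The proof of Theorem \ref{T:lower} tests admissibility at inputs whose norm grows with $N$, so a bounded input space might allow faster rates when $\lambda_N\to0$. Finally, we have not addressed the computation of $\s_{N,\lambda}(P_n,Q_n)$, which is a nonconvex problem, although the distance between the resampled laws can be simulated directly.

\end{document}
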